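\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

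\title{Optimal recovery for inverse problems with imperfect forward operators and bounded random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a discrete linear inverse problem can be solved when the forward operator is known up to an order interval and the data contain independent bounded random errors, together with further noise of bounded covariance. The unknown lies in an intersection of $m$ concentric ellipsoids inside the positive cone. The operator bounds and the quadratic loss are arbitrary. For $n$ data with uniformly distributed bounded errors, the minimax mean square error lies, up to universal constants, between the value of an explicit semidefinite program and that value divided by $\log(m+n)$. The upper bound is attained by a nonlinear rounding method, which can be better than all linear methods by a power of $n$. For any positive $C^2$ density on the closed error interval the lower bound persists. The upper bound then holds for all problems if and only if the characteristic function of the density has only real zeros, of multiplicity at most two; otherwise it fails by a power of $n$.
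\end{abstract}

\tableofcontents

\section{Introduction}

Our starting point is a linear system
\begin{equation}\label{eq:Au}
 Au=\bar f,\qquad A\in\R^{n\times d},
\end{equation}
typically the discretisation of an ill-posed equation, in which neither the exact data $\bar f$ nor the forward operator $A$ is available. One description of this uncertainty, developed in~\cite{KY13,KL18,BKR19}, encloses both in order intervals,
\begin{equation}\label{eq:intervals}
 A^l\leq A\leq A^u,\qquad f^l\leq\bar f\leq f^u,
\end{equation}
with inequalities understood entrywise. For $u\geq0$ these bounds lead to convex constraints. Bungert, Burger, Korolev and Sch\"onlieb~\cite{BBKS} combined the operator bounds with general convex fidelity terms, among them infimal convolutions for mixed noise, and proved convergence rates for the resulting variational method. Their motivation is that an interval says more than a norm bound and ought to permit more accurate reconstructions. How much can be gained is not settled by their estimates, which are upper bounds for one method and treat the noise as deterministic. In particular, the estimates do not tend to zero when more and more data of a fixed precision are collected.

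For random noise the natural benchmark is the minimax error, and in the Gaussian case it is well understood. Linear methods are nearly optimal for diagonal problems on ellipsoids~\cite{Pinsker} and for linear functionals on convex sets~\cite{Donoho}. Juditsky and Nemirovski~\cite{JN1,JN2} treated arbitrary operators and intersections of ellipsoids. They showed that the best linear method is optimal up to a logarithmic factor and that its error is described by a semidefinite program. For linear functionals, Foucart and Paouris~\cite{FP} extended the near-optimality of linear methods to log-concave noise, but for a different criterion, in which the unknown may be chosen after the noise has been drawn.

Errors that are random within the interval $[f^l,f^u]$ behave differently. A scalar observed $n$ times in uniform noise can be recovered with error $1/n$, whereas averaging gives $1/\sqrt n$~\cite{IH}. Such gains are known for consistent reconstruction and $\ell^\infty$ regression with random designs~\cite{RG,PW,YN}, for directly observed smooth functions~\cite{JMR,RS}, and for scalar location under rather general noise~\cite{CV}. In the last case the accuracy is governed by the Hellinger distance between the noise density and its translates. We are not aware of a counterpart of the results in~\cite{JN1,JN2} for bounded random noise, even for an exact operator and a single ellipsoid.

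\paragraph{Setup.}
We observe
\begin{equation}\label{eq:model}
 f_i=(Au)_i+\zeta_i+\delta_i\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $A$ is an unknown element of $[A^l,A^u]$. The $\xi_i$ are independent with a known density $p$ on $[-1,1]$, and $\delta_i>0$. The random vector $\zeta$ is independent of $\xi$, and we only know that $\E\zeta\zeta^\top\preceq\diag(\sigma_i^2)$, where $\preceq$ is the semidefinite order. The unknown belongs to $u_0+K$ with
\begin{equation}\label{eq:K}
 K=\{v\in\R^d:\ip{Q_kv,v}\leq1,\ k=1,\dots,m\}\subset[-u_0,u_0],\qquad Q_k\succeq0,
\end{equation}
so that $u\geq0$. Given a matrix $L$, we want to recover $Lu$. The minimax error $\err$ is defined by
\begin{equation}\label{eq:minimax}
 \err^2:=\inf_T\ \sup_{u,A,\zeta}\ \E|T(f)-Lu|^2,
\end{equation}
where $T$ runs over all measurable maps and $|\cdot|$ is the Euclidean norm. We write
\[
 A_0:=\tfrac12(A^u+A^l),\qquad A_1:=\tfrac12(A^u-A^l),\qquad \eta:=A_1u_0 .
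\]

\paragraph{Main contribution.}
We introduce a \emph{stochastic modulus of continuity} $\omega$. Its square is the supremum of $\E|Lv|^2$ over all random triples $(v,e,\zeta)\in\R^d\times\R^n\times\R^n$ such that
\begin{subequations}\label{eq:omega}
\begin{gather}
 \E\ip{Q_kv,v}\leq1\ \ \forall k,\qquad \E e_i^2\leq\eta_i^2\ \ \forall i,\qquad \E\zeta\zeta^\top\preceq\diag(\sigma_i^2),\label{eq:omega_a}\\
 \E ww^\top\preceq\diag\big(\delta_i(\E w_i^2)^{1/2}\big)\qquad\text{for } w:=A_0v+e+\zeta.\label{eq:omega_b}
\end{gather}
\end{subequations}
This is a semidefinite program in the second moments. For uniform $p$ we prove
\begin{equation}\label{eq:main}
 \frac{c\,\omega}{\sqrt{\log(m+n)}}\leq\err\leq C\omega
\end{equation}
with universal constants and without any assumption on $A^l\leq A^u$ or $L$. The logarithm cannot be removed.

We then decide for which densities~\eqref{eq:main} is true, among all those that are positive and $C^2$ on $[-1,1]$. The lower bound always holds. The upper bound holds for all problems exactly when the characteristic function of $p$ has only real zeros, of multiplicity at most two. Reality of the zeros is known in statistical mechanics as the Lee--Yang property~\cite{Newman}. For every density in our class, the total variation distance and the squared Hellinger distance between $p$ and $p(\cdot-x)$ are of order $\min(|x|,1)$. The order of these divergences therefore does not determine the optimal accuracy.

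As an application we obtain convergence rates for mildly ill-posed problems whose singular vectors are evenly spread. With smoothness $s$ and degree of ill-posedness $t$, uniform noise of fixed size allows the error $n^{-s/(s+t+1)}$, while linear methods are limited to $n^{-s/(2s+2t+1)}$.

\paragraph{Structure of the paper.}
Section~\ref{sec:modulus} states the main theorem and brings the problem into a standard form. Section~\ref{sec:upper} constructs the reconstruction method. Section~\ref{sec:lower} contains the lower bound and the necessity of the condition on the zeros. Convergence rates are derived in Section~\ref{sec:rates}. Two auxiliary results are collected in the appendix.

\subsubsection*{Examples of noise models}
The following situations are covered by~\eqref{eq:model}.

\begin{example}[Digital sensors]
Suppose that an analogue signal $Au+\zeta$ is quantised with step $2\delta_i$ using subtractive uniform dither. The quantisation errors are then exactly uniform on $[-\delta_i,\delta_i]$, independent of each other and of the signal~\cite{GS}. The vector $\zeta$ may contain Gaussian read-out noise and centred Poisson noise with bounded intensities.
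\end{example}

\begin{example}[Errors bounded in norm]
If all $\sigma_i$ equal $\sigma$, then any deterministic $\zeta$ with $|\zeta|\leq\sigma$ is allowed. Hence $\zeta$ can also absorb an operator error that is only controlled in the operator norm.
\end{example}

\section{The Stochastic Modulus of Continuity}\label{sec:modulus}
This section fixes the assumptions, states the main theorem and rewrites~\eqref{eq:omega} in the form used in the proofs. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$.

\subsection{Assumptions and main theorem}
The first two assumptions are in force throughout the paper.

\begin{assumption}\label{ass:problem}
The data follow~\eqref{eq:model} with $A^l\leq A\leq A^u$, $\delta_i>0$ and $\sigma_i\geq0$. The vector $\zeta$ is independent of $\xi$ and $\E\zeta\zeta^\top\preceq\diag(\sigma_i^2)$. The unknown lies in $u_0+K$ with $K$ as in~\eqref{eq:K}.
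\end{assumption}

\begin{assumption}\label{ass:p}
The $\xi_i$ are independent with density $p$. The density vanishes outside $[-1,1]$, and its restriction to $[-1,1]$ is strictly positive and of class $C^2$.
\end{assumption}

The third assumption is only used where we say so.

\begin{assumption}[Real zeros]\label{ass:zeros}
All zeros of the entire function $\hat p(\lambda)=\E e^{\ii\lambda\xi_1}$ are real and have multiplicity at most two.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:problem} and~\ref{ass:p} hold.
\begin{enumerate}
\item[(i)] We have $\err\geq c\,\omega/\sqrt{\log(m+n)}$.
\item[(ii)] If Assumption~\ref{ass:zeros} holds, then $\err\leq C\omega$.
\item[(iii)] If Assumption~\ref{ass:zeros} fails, then for every sufficiently large $n$ there is a problem with $m=1$, $A^l=A^u=I$ and $\sigma_i=0$ for which $\err\geq c\,n^{1/20}\omega>0$.
\end{enumerate}
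\end{theorem}

The proof of (i) only uses $\zeta\sim N(0,\diag(\sigma_i^2))$, so the theorem remains true if $\zeta$ is known to have this law.

\begin{example}[Densities with and without real zeros]\label{ex:densities}
The uniform density has $\hat p(\lambda)=\sin\lambda/\lambda$ and satisfies Assumption~\ref{ass:zeros}. So does every even $p$ with $\int_0^1|p'|<p(1)$, for instance a Gaussian truncated at one standard deviation. The argument is of a type that goes back to P\'olya~\cite{Polya}. The function
\[
 \tfrac12\lambda\hat p(\lambda)=p(1)\sin\lambda-\int_0^1p'(x)\sin(\lambda x)\dd x
\]
has alternating signs at the points $\pi(k+\frac12)$, $k\in\mathbb Z$, and by Lemma~\ref{lem:zeros}(b) the resulting real zeros are simple and there are no others.

On the other hand, if all zeros are real, Hadamard's theorem gives $\hat p(\lambda)=e^{\ii\lambda\E\xi_1}\prod_k(1-\lambda^2/\lambda_k^2)$. Then $p$ is symmetric about its mean, hence even. So Assumption~\ref{ass:zeros} fails for every $p$ that is not even. By Hurwitz's theorem it also fails for even densities that are weakly close to the law with masses $\frac18,\frac34,\frac18$ at $-1,0,1$, whose characteristic function $\frac34+\frac14\cos\lambda$ has non-real zeros.
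\end{example}

\begin{example}[Total mass on a ball]\label{ex:ball}
Let $A^l=A^u=I$, $\sigma_i=0$, $\delta_i=1$, $K=\{|v|\leq R\}$, $u_0=(R,\dots,R)$ and $Lv=\sum_iv_i$. Then $w=v$ in~\eqref{eq:omega}, and testing~\eqref{eq:omega_b} with $(1,\dots,1)$ gives
\begin{equation}\label{eq:ball}
 0<\omega^2\leq R\sqrt n .
\end{equation}
For uniform noise and $R=1$, Theorem~\ref{thm:main} yields $\err\leq Cn^{1/4}$. A linear method with coefficients $\beta_i$ has worst-case mean square error $\sum_i[(1-\beta_i)^2+\beta_i^2/3]\geq n/4$. The residual method, which selects the point of $[f^l,f^u]$ closest to $u_0$, has a bias of size $\sqrt n-\frac14$ at $v_i=n^{-1/2}$.
\end{example}

\subsection{Standard form}
Write $u=u_0+v$ and $e=(A-A_0)u$. Since $0\leq u\leq2u_0$, we have $|e_i|\leq2\eta_i$. With
\[
 z:=(v,e,\zeta),\qquad B:=\diag(\delta_i)^{-1}\,(A_0,\ I,\ I),\qquad y:=\diag(\delta_i)^{-1}(f-A_0u_0),
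\]
the model becomes
\begin{equation}\label{eq:standard}
 y=Bz+\xi .
\end{equation}
The rows $b_i$ of $B$ are non-zero. We put $Lz:=Lv$ and $|b|_S:=\ip{Sb,b}^{1/2}$ for $S\succeq0$.

Let $\G$ be the set of second moment matrices of the triples that satisfy~\eqref{eq:omega_a}. It is convex, and it is compact because $K$ is bounded. If $0\preceq S'\preceq S\in\G$, then $S'\in\G$. We call $S\succeq0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 BSB^\top\preceq\diag(|b_i|_S),\qquad\text{or equivalently}\qquad \sum_{i:\,|b_i|_S>0}\frac{S^{1/2}b_ib_i^\top S^{1/2}}{|b_i|_S}\preceq I .
\end{equation}
Both conditions say that the matrix with rows $|b_i|_S^{-1/2}S^{1/2}b_i$ is a contraction. The set of admissible matrices is closed, and it is stable under multiplication by numbers in $[0,1]$. Since the first condition in~\eqref{eq:adm} is~\eqref{eq:omega_b},
\begin{equation}\label{eq:sdp}
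 \omega^2=\max\{\tr(LSL^\top): S\in\G,\ S\text{ admissible}\}.
\end{equation}
Admissibility means that $BSB^\top\preceq\diag(r_i)$ for some numbers $r_i$ with $r_i^2\leq\ip{Sb_i,b_i}$. Hence~\eqref{eq:sdp} is a semidefinite program.

\begin{remark}
For a deterministic $w$, condition~\eqref{eq:omega_b} reads $\sum_i|w_i|/\delta_i\leq1$. Restricting~\eqref{eq:omega} to deterministic triples thus gives a classical modulus of continuity, in which the bounded noise enters through an $\ell^1$ ball rather than the $\ell^\infty$ ball $[f^l,f^u]-f$.
\end{remark}

\section{Reconstruction by Recursive Rounding}\label{sec:upper}
Here we prove Theorem~\ref{thm:main}(ii), so Assumption~\ref{ass:zeros} holds in the whole section. The data are processed one at a time. Each residual is passed through a nonlinear function that introduces no bias and has small variance when the current prediction is good. Because there is no bias at all, the analysis involves second moments only.

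\subsection{Unbiased rounding}
For uniform noise, the function $g(y)=2\lfloor(y+1)/2\rfloor$ satisfies $\E g(x+\xi_1)=x$ and $\Var g(x+\xi_1)\leq2|x|$. This is familiar from dithering~\cite{GS} and from non-regular unbiased estimation~\cite{AT}. The next lemma provides a substitute for other densities.

\begin{lemma}\label{lem:rounding}
There are a Borel function $g\colon\R\to\R$ and a constant $V\geq1$, depending only on $p$, such that
\[
 \E g(x+\xi_1)=x,\qquad \Var g(x+\xi_1)\leq\tfrac V2\,(|x|+x^2)\qquad\text{for all }x\in\R .
\]
\end{lemma}
\begin{proof}
Let $M(\lambda)=\E e^{\lambda\xi_1}$ and $N(\lambda)=\lambda M(\lambda)$. All zeros of $M$ are purely imaginary, so $\lambda_*=0$ in Lemma~\ref{lem:zeros}. For large $j$ define the real-valued function
\[
 g_j(y):=\frac1{2\pi\ii}\oint_{|\lambda|=\pi(j+1/2)}\frac{e^{\lambda y}}{\lambda^2M(\lambda)}\dd\lambda .
\]
Taking expectations cancels the factor $M$, and therefore $\E g_j(x+\xi_1)=x$. For $|y|<1$, Lemma~\ref{lem:zeros}(b) gives
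\[
 |g_j(y)|\leq C\int_0^{2\pi}e^{-(1-|y|)\pi j|\cos\vartheta|}\dd\vartheta\to0\qquad\text{as }j\to\infty .
\]
For general $y$ we sum the residues. All poles, including $\lambda=0$, lie on the imaginary axis and have order at most two, so any fixed number of them contribute $O(1+|y|)$. By Lemma~\ref{lem:zeros}(a), and because $\lambda_k$ is imaginary, the residue at $\lambda_k$ for large $|k|$ is
\[
 \frac{e^{\lambda_ky}}{\lambda_kN'(\lambda_k)}=\frac{(-1)^ke^{\ii\pi ky}}{2\pi\ii ak}+O\Big(\frac{1+|y|}{k^2}\Big).
\]
The leading terms form the Fourier series of a sawtooth function, whose symmetric partial sums converge everywhere and are uniformly bounded. Hence $g_j$ converges pointwise to some $g$, and $|g_j(y)|\leq C(1+|y|)$. By dominated convergence $\E g(x+\xi_1)=x$. Since $g$ vanishes on $(-1,1)$,
\[
 \E g(x+\xi_1)^2\leq C(2+|x|)^2\,\PP(|x+\xi_1|\geq1)\leq C(2+|x|)^2\min(1,\|p\|_\infty|x|),
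\]
which implies the variance bound.
\end{proof}

A \emph{rounding scheme} consists of an ordering $i_1,\dots,i_n$ of the data, deterministic gain vectors $\gamma_k$, and functions $g^{(k)}$, each equal either to $g$ or to $y\mapsto y-\E\xi_1$. It computes
\begin{equation}\label{eq:scheme}
 \hat z_0=0,\qquad \hat z_k=\hat z_{k-1}+\gamma_k\,g^{(k)}\big(y_{i_k}-\ip{b_{i_k},\hat z_{k-1}}\big).
\end{equation}
Without the rounding, this has the form of a Kalman filter. To an ordering and a matrix $\Gamma\succ0$ we associate the recursion
\begin{equation}\label{eq:riccati}
 P_0=\Gamma,\qquad P_k^{-1}=P_{k-1}^{-1}+\frac{b_{i_k}b_{i_k}^\top}{V\,\big(|b_{i_k}|_{P_{k-1}}\wedge1\big)} .
\end{equation}

\begin{lemma}\label{lem:propagation}
For every rounding scheme there is a map $\mathcal R$ on the positive semidefinite matrices, continuous, monotone and concave with respect to $\preceq$, such that
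\[
 \E(z-\hat z_n)(z-\hat z_n)^\top\preceq\mathcal R(\E zz^\top)
\]
for every square integrable $z$ that is independent of $\xi$. For every ordering and every $\Gamma\succ0$ one can choose $\gamma_k$ and $g^{(k)}$ so that $\mathcal R(\Gamma)\preceq P_n$.
\end{lemma}
\begin{proof}
Write $b=b_{i_k}$ and $x=\ip{b,z-\hat z_{k-1}}$. The argument of $g^{(k)}$ in~\eqref{eq:scheme} is $x+\xi_{i_k}$, and $\xi_{i_k}$ is independent of $z-\hat z_{k-1}$. Hence $g^{(k)}(x+\xi_{i_k})-x$ has mean zero given $z-\hat z_{k-1}$. Its second moment is at most $\psi_k(\E x^2)$, where $\psi_k(\kappa)=\frac V2(\sqrt\kappa+\kappa)$ if $g^{(k)}=g$ and $\psi_k\equiv V$ otherwise. So if $P$ is the second moment matrix of $z-\hat z_{k-1}$, that of $z-\hat z_k$ is at most
\[
 \mathcal R_k(P):=(I-\gamma_kb^\top)P(I-\gamma_kb^\top)^\top+\psi_k(|b|_P^2)\,\gamma_k\gamma_k^\top .
\]
Each $\mathcal R_k$ is continuous, monotone and concave, and so is $\mathcal R=\mathcal R_n\circ\dots\circ\mathcal R_1$.

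For the second claim let $r=|b|_{P_{k-1}}$. Take $g^{(k)}=g$ if and only if $r\leq1$, so that $\psi_k(r^2)\leq V(r\wedge1)$, and take $\gamma_k=P_{k-1}b/(r^2+V(r\wedge1))$. The Sherman--Morrison formula gives $\mathcal R_k(P_{k-1})\preceq P_k$, and monotonicity finishes the proof.
\end{proof}

\subsection{Ordering the data}
In~\eqref{eq:riccati}, a datum is the more valuable the better it can be predicted from earlier ones. If every datum could be predicted with the final accuracy, the result would be a solution of
\begin{equation}\label{eq:fixed}
 S^{-1}=\Gamma^{-1}+\sum_{i=1}^n\frac{b_ib_i^\top}{|b_i|_S\wedge1}.
\end{equation}
This is a regularised form of the equation for $\ell^1$ Lewis weights~\cite{Lewis,CP}. Scalar equations of a similar kind appear in high-dimensional regression~\cite{BBEY}.

\begin{lemma}\label{lem:fixed}
For every $\Gamma\succ0$, equation~\eqref{eq:fixed} has a solution $S\succ0$. It is admissible and satisfies $S\preceq\Gamma$.
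\end{lemma}
\begin{proof}
Let $\Psi(S)$ be the inverse of the right-hand side. The map $\Psi$ is continuous and monotone, and $\Psi(S)\preceq\Gamma$. Since $\Psi(tI)^{-1}=O(t^{-1/2})$, we have $\Psi(tI)\succeq tI$ for small $t>0$. The iterates of $\Psi$ started at $tI$ therefore increase to a fixed point. It satisfies $\sum_ib_ib_i^\top/|b_i|_S\preceq S^{-1}$, which is~\eqref{eq:adm}.
\end{proof}

A suitable ordering loses only a constant factor against~\eqref{eq:fixed}. The proof uses the partition theorem of Marcus, Spielman and Srivastava (Theorem~\ref{thm:mss}).

\begin{proposition}\label{prop:order}
Let $\Gamma,S\succ0$ and $\mathcal I\subset\{1,\dots,n\}$, put $r_i=|b_i|_S$, and suppose that
\begin{equation}\label{eq:super}
 S^{-1}\preceq G:=\Gamma^{-1}+\sum_{i\in\mathcal I}\frac{b_ib_i^\top}{r_i\wedge1}.
\end{equation}
Then $\mathcal I$ can be ordered so that the recursion~\eqref{eq:riccati}, run through $\mathcal I$, ends with a matrix $P\preceq256V^2S$.
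\end{proposition}
\begin{proof}
We use induction on the size of $\mathcal I$, for all $S$ simultaneously. For $J\subset\mathcal I$ let $G_J=\sum_{i\in J}b_ib_i^\top/(r_i\wedge1)$. Call $i\in\mathcal I$ light if $r_i\leq\frac1{50}$ and heavy otherwise. For light $i$, the vectors $x_i=r_i^{-1/2}G^{-1/2}b_i$ satisfy $|x_i|^2\leq r_i\leq\frac1{50}$, because $G^{-1}\preceq S$. Moreover $\sum x_ix_i^\top\preceq I$. By Theorem~\ref{thm:mss}, the light indices can be split into sets $J$ and $J'$ with
\begin{equation}\label{eq:split}
 G-G_J\succeq\tfrac14G,\qquad G-G_{J'}\succeq\tfrac14G .
\end{equation}
If $J$ is empty, we order $\mathcal I$ arbitrarily; this includes the case $\mathcal I=\emptyset$. Otherwise the first inequality gives
\[
 \Gamma^{-1}+\sum_{i\in\mathcal I\setminus J}\frac{b_ib_i^\top}{(4r_i)\wedge1}\succeq\tfrac1{16}G\succeq(16S)^{-1},
\]
which is~\eqref{eq:super} for $\mathcal I\setminus J$ and $16S$. We order $\mathcal I\setminus J$ by the induction hypothesis and append $J$.

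The matrices $P_k$ decrease, so whenever an index $i\in J$ is processed the current matrix is at most $4096V^2S$. The denominator in~\eqref{eq:riccati} is then at most $64V^2r_i$. For a heavy index the denominator is at most $V\leq64V^2(r_i\wedge1)$, wherever the index stands. Dropping the contributions of $J'$ and using the second inequality in~\eqref{eq:split}, we obtain
\[
 P^{-1}\succeq\frac{G-G_{J'}}{64V^2}\succeq\frac{S^{-1}}{256V^2}.\qedhere
\]
\end{proof}

\subsection{The worst-case error}
So far the scheme depends on $\Gamma$. An average of finitely many schemes works for all unknowns at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For every allowed $u$, $A$ and $\zeta$, the vector $z$ in~\eqref{eq:standard} is independent of $\xi$ and $\E zz^\top\in4\G$. Fix a number $\beta>1024V^2\omega^2$.

Let $\Gamma\in4\G$, and for $\rho>0$ let $S_\rho$ solve~\eqref{eq:fixed} with $\Gamma+\rho I$ in place of $\Gamma$. Any limit point $S$ of $S_\rho$ as $\rho\to0$ is admissible and satisfies $S\preceq\Gamma$, so $S/4$ is feasible in~\eqref{eq:sdp}. Hence $256V^2\tr(LS_\rho L^\top)<\beta$ for small $\rho$. By Proposition~\ref{prop:order} and Lemma~\ref{lem:propagation}, there is a rounding scheme whose error bound $\Phi:=\tr(L\mathcal R(\cdot)L^\top)$ satisfies
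\[
 \Phi(\Gamma)\leq\Phi(\Gamma+\rho I)<\beta .
\]
By continuity and compactness, there are finitely many schemes with error bounds $\Phi_1,\dots,\Phi_q$ such that $\min_j\Phi_j<\beta$ on $4\G$. Since the $\Phi_j$ are concave, the set
\[
 \{x\in\R^q: x_j\leq\Phi_j(\Gamma)\text{ for all $j$, for some }\Gamma\in4\G\}
\]
is closed and convex. It does not contain $(\beta,\dots,\beta)$. A separating hyperplane provides weights $\vartheta_j\geq0$ with $\sum_j\vartheta_j=1$ and $\sum_j\vartheta_j\Phi_j<\beta$ on $4\G$. Let $\hat z^{(j)}$ be the output of the $j$-th scheme and put $T=Lu_0+\sum_j\vartheta_jL\hat z^{(j)}$. By convexity,
\[
 \E|T-Lu|^2\leq\sum_j\vartheta_j\Phi_j(\E zz^\top)<\beta .
\]
Thus $\err\leq32V\omega$.
\end{proof}

\begin{remark}
The orderings, gains and weights do not depend on the data. The orderings and weights are obtained by existence arguments, and we do not claim that they can be computed in polynomial time.
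\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that a Gaussian perturbation with a slightly reduced admissible covariance cannot be recovered from the data. The Fisher information of $p$ is infinite, so the Cram\'er--Rao and van Trees inequalities give nothing. Assumption~\ref{ass:zeros} is not needed in this section.

\subsection{An information inequality}
The following bound belongs to the general family of Weinstein and Weiss~\cite{WW}. We differentiate in a direction that depends on the noise and is tangent to the boundary of its support. The derivative of this direction is controlled by a computation related to the strong self-concordance of the logarithmic barrier~\cite{LLV}.

\begin{proposition}\label{prop:info}
Let $X$ be a standard Gaussian vector independent of $\xi$, let $y_i=\ip{a_i,X}+\xi_i$ with arbitrary vectors $a_i$, and put $\tau_i=\frac12(1-\xi_i^2)$. For every vector $\theta$ and every measurable $T$,
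\[
 \E\big(T(y)-\ip{\theta,X}\big)^2\geq c\,\E\ip{H^{-1}\theta,\theta},\qquad H:=I+\sum_i\frac{a_ia_i^\top}{\tau_i^2}.
\]
\end{proposition}
\begin{proof}
Define $Y=H^{-1}\theta$, $h_i=\ip{a_i,Y}/\tau_i$ and $\Pi_{ij}=\ip{H^{-1}a_i,a_j}/(\tau_i\tau_j)$. These are smooth functions of $\xi\in(-1,1)^n$, and
\begin{equation}\label{eq:energy}
 |Y|^2+|h|^2=\ip{\theta,Y}\leq|\theta|^2,\qquad 0\preceq\Pi\preceq I .
\end{equation}
Let $\D_j=\tau_j\,\partial/\partial\xi_j$. From $\D_j\tau_j=-\xi_j\tau_j$ we compute, with $\mathbf 1$ denoting an indicator,
\[
 \D_jh_i=-\xi_j(2\Pi_{ij}-\mathbf 1_{i=j})\,h_j,\qquad \D_j\Pi_{ii}=-2\xi_j(\Pi_{ij}^2-\mathbf 1_{i=j}\Pi_{ii}).
\]
Thus $h_i$, $\D_jh_i$ and $\D_j\D_ih_i$ are bounded. Since $2\Pi-I$ is a contraction, $\sum_{i,j}(\D_jh_i)^2\leq|h|^2$.

Put $\tau(x)=\frac12(1-x^2)$ and $\ell=(p\tau)'/p\in C^1([-1,1])$. The adjoint of $\D_i$ with respect to the law of $\xi$ is $\D_i^*=-\D_i-\ell(\xi_i)$. There are no boundary terms for bounded functions, because $\tau(\pm1)=0$. We have $\D_j\D_i^*=\D_i^*\D_j-\mathbf 1_{i=j}(\tau\ell')(\xi_i)$, so two integrations by parts give
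\[
 \E\Big(\sum_i\D_i^*h_i\Big)^2=\sum_{i,j}\E[\D_ih_j\,\D_jh_i]-\sum_i\E[(\tau\ell')(\xi_i)h_i^2]\leq C\,\E|h|^2 .
\]
Let $Z=\ip{X,Y}-\sum_i\D_i^*h_i$. Its two terms are uncorrelated, and~\eqref{eq:energy} yields $\E Z^2\leq C\,\E\ip{\theta,Y}$.

We may assume that $T(y)$ is square integrable, and by density that $T$ is smooth with compact support. Put $F=\ip{\theta,X}-T(y)$. Integrating by parts in $X$ and in $\xi$, respectively, we get
\[
 \E[F\ip{X,Y}]=\E\ip{\theta,Y}-\sum_i\E[\partial_iT(y)\ip{a_i,Y}],\qquad
 \E[F\,\D_i^*h_i]=-\E[\partial_iT(y)\ip{a_i,Y}].
\]
Hence $\E[FZ]=\E\ip{\theta,Y}$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{The expected inverse}
The weights $\tau_i^{-2}$ have infinite mean, so Jensen's inequality does not help to bound $\E H^{-1}$ from below. We use a leave-one-out argument instead. Zero vectors $a_i$ are discarded in what follows.

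\begin{proposition}\label{prop:inverse}
Let $t_1,\dots,t_n$ be independent and uniform on $(0,1)$, and suppose that
\begin{equation}\label{eq:frame}
 \sum_i\frac{a_ia_i^\top}{|a_i|}\preceq\eps I
\end{equation}
with $\eps^2\leq1/(250\log(2n))$. Then $\E\big(I+\sum_ia_ia_i^\top/t_i^2\big)^{-1}\succeq cI$ with a universal constant $c>0$.
\end{proposition}
\begin{proof}
Let $\gamma=1/(2n)$. The event that all $t_i\geq\gamma$ has probability at least $\frac12$. Conditioning on it, we may assume that the $t_i$ are uniform on $[\gamma,1]$. Then their density lies between $1$ and $2$, and $\E t_i^{-1}\leq l:=2\log(2n)$. For a unit vector $\theta$ put
\[
 W:=\Big\langle\Big(I+\sum_i\frac{a_ia_i^\top}{t_i^2}\Big)^{-1}\theta,\theta\Big\rangle^{-1}=\min\Big\{|x|^2+\sum_i\frac{\ip{a_i,x}^2}{t_i^2}:\ip{x,\theta}=1\Big\}.
\]
For arbitrary $\eps>0$, let $\Lambda(\eps)$ be the supremum of $\E\sqrt W$ over all finite-dimensional Euclidean spaces, all unit vectors $\theta$, and all families of at most $n$ vectors with $|a_i|\leq1$ that satisfy~\eqref{eq:frame}. Choosing $x=\theta$ shows that $\Lambda(\eps)\leq(1+n/\gamma^2)^{1/2}$. Set $\Xi(\eps)=1+400\,\eps\Lambda(\eps)$. In Steps 1 and 2 we consider any such family.

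\emph{Step 1: vectors aligned with $\theta$.} Let $\mathcal A=\{i:\ip{a_i,\theta}^2>|a_i|^2/2\}$. By~\eqref{eq:frame}, $\sum_{i\in\mathcal A}|a_i|\leq2\eps$. Let $W_0$ be the minimum and $x$ the minimiser when the indices in $\mathcal A$ are omitted. Since $|x|^2\leq W_0$,
\begin{equation}\label{eq:aligned}
 W\leq W_0\Big(1+\sum_{i\in\mathcal A}\frac{|a_i|^2}{t_i^2}\Big).
\end{equation}
The two factors are independent, and therefore $\E\sqrt W\leq(1+2\eps l)\sqrt{\E W_0}$.

\emph{Step 2: the remaining vectors.} We claim that
\begin{equation}\label{eq:W0}
 \E W_0\leq\Xi(\sqrt2\eps).
\end{equation}
All indices in this step lie outside $\mathcal A$. Write $a_i=\alpha_i\theta+a_i'$ with $a_i'\perp\theta$, so that $|a_i|/\sqrt2\leq|a_i'|\leq1$. The vectors $a_i'$ satisfy~\eqref{eq:frame} in $\theta^\perp$ with constant $\sqrt2\eps$. With $\beta_i=\ip{a_i,x}/t_i^2$, the optimality condition reads $x-\theta=-\sum_i\beta_ia_i'$, and it gives
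\begin{equation}\label{eq:beta}
 W_0-1=|x-\theta|^2+\sum_it_i^2\beta_i^2=\sum_i\alpha_i\beta_i .
\end{equation}
Let $x^{(i)}$ be the minimiser when $i$ is omitted as well, and let $R_i=(I+\sum_{j\neq i}a_j'a_j'^\top/t_j^2)^{-1}$ on $\theta^\perp$. Then $x=x^{(i)}-\beta_iR_ia_i'$, whence
\[
 \beta_i=\frac{\ip{a_i,x^{(i)}}}{t_i^2+\kappa_i},\qquad \kappa_i:=\ip{R_ia_i',a_i'}\in(0,1].
\]
Here $x^{(i)}$ and $\kappa_i$ are independent of $t_i$. By the definition of $\Lambda$,
\begin{equation}\label{eq:kappa}
 \E\kappa_i^{-1/2}\leq\sqrt2\,\Lambda(\sqrt2\eps)/|a_i| .
\end{equation}
For fixed $\kappa\in(0,1]$ and $\rho=\max(\gamma,\sqrt\kappa/2)\leq\frac12$ we have
\[
 \E\frac1{t_i^2+\kappa}\leq2\int_\gamma^\infty\frac{\dd t}{t^2+\kappa}\leq\frac2\rho,\qquad
 \E\frac{t_i^2}{(t_i^2+\kappa)^2}\geq\int_\rho^{2\rho}\frac{\dd t}{25t^2}=\frac1{50\rho}.
\]
So the square of the first expectation is at most $400\kappa^{-1/2}$ times the second. Conditioning on the other variables and applying the Cauchy--Schwarz inequality, we find $(\E\beta_i)^2\leq400\,\E[\kappa_i^{-1/2}]\,\E[t_i^2\beta_i^2]$. Now~\eqref{eq:beta} gives
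\[
 (\E W_0-1)^2\leq400\Big(\sum_i\alpha_i^2\,\E\kappa_i^{-1/2}\Big)(\E W_0-1).
\]
Together with~\eqref{eq:kappa} and $\sum_i\alpha_i^2/|a_i|\leq\eps$, this proves~\eqref{eq:W0}.

\emph{Step 3: iteration.} Steps 1 and 2 show that, for every $\eps>0$,
\[
 \Xi(\eps)\leq(1+400\eps+800\eps^2l)\,\Xi(\sqrt2\eps)^{1/2}.
\]
Now let $\eps$ be as in the statement and $\eps_k=2^{(k+1)/2}\eps$. Since $\eps_0^2l\leq1$ and $\eps_0\leq1$, we have $\Xi(\eps_k)\leq1201\cdot2^k\,\Xi(\eps_{k+1})^{1/2}$. The a priori bound on $\Lambda$ implies $\Xi(\eps_k)^{2^{-k}}\to1$, so
\[
 \Xi(\sqrt2\eps)\leq\prod_{k\geq0}(1201\cdot2^k)^{2^{-k}}=4\cdot1201^2 .
\]
The given family has $|a_i|\leq\eps\leq1$ by~\eqref{eq:frame}, so~\eqref{eq:aligned} and~\eqref{eq:W0} apply to it. Finally,
\[
 \E\Big(1+\sum_{i\in\mathcal A}\frac{|a_i|^2}{t_i^2}\Big)^{-1}\geq1-\sum_{i\in\mathcal A}\E\frac{|a_i|^2}{t_i^2+|a_i|^2}\geq1-2\pi\eps\geq\frac12 .
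\]
By independence and Jensen's inequality, $\E W^{-1}\geq1/(2\,\E W_0)\geq1/(8\cdot1201^2)$.
\end{proof}

\begin{corollary}\label{cor:bayes}
In the setting of Proposition~\ref{prop:info}, let~\eqref{eq:frame} hold with $\eps^2\leq1/(250\log(2n))$. Then $\E(T(y)-\ip{\theta,X})^2\geq c_1|\theta|^2$, where $c_1>0$ depends only on $p$.
\end{corollary}
\begin{proof}
Since $\tau_i\geq\frac12(1-|\xi_i|)$, the distribution function of $\tau_i$ at $x$ is at most $4\|p\|_\infty x$. Applying it to $\tau_i$ produces independent uniform variables $t_i\leq4\|p\|_\infty\tau_i$. As $4\|p\|_\infty\geq1$, we get $H\preceq16\|p\|_\infty^2(I+\sum_ia_ia_i^\top/t_i^2)$, and the two propositions give the result.
\end{proof}

\subsection{From a Gaussian prior to the worst case}
The truncation of the Gaussian prior below follows the scheme of~\cite{Pinsker,JN1}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
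We may assume $\omega>0$. Let $S$ be optimal in~\eqref{eq:sdp}, let $S'$ be its $(v,e)$-block, and put $\eps^2=c_2/\log(m+n)$ with a small constant $c_2$. Draw $(v,e)\sim N(0,2\eps^2S')$ and, independently, $\zeta\sim N(0,\diag(\sigma_i^2))$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal part, so the covariance of $z=(v,e,\zeta)$ dominates $\eps^2S$. We can therefore write
\[
 z=\eps S^{1/2}X+z'
\]
with $X$ standard Gaussian and independent of $z'$. By~\eqref{eq:adm}, the vectors $a_i=\eps S^{1/2}b_i$ satisfy~\eqref{eq:frame}. Since $\log(2n)\leq2\log(m+n)$, Corollary~\ref{cor:bayes} applies if $c_2\leq1/500$. Using it conditionally on $z'$ for each row of $\eps LS^{1/2}$, we obtain for every estimator $T$ based on~\eqref{eq:standard}
\begin{equation}\label{eq:bayes}
 \E|T-Lv|^2\geq c_1\eps^2\omega^2 .
\end{equation}

Let $\Omega$ be the event on which the quadratic forms $\ip{Q_kv,v}$, $e_i^2/\eta_i^2$ and $|Lv|^2/\omega^2$ are all at most $\frac14$. (If $\eta_i=0$, then $e_i=0$ and the form is omitted.) Each such form $q$ has mean at most $2\eps^2$. Diagonalising $q$ and using convexity gives $\E e^{q/(8\eps^2)}\leq\sqrt2$, and so
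\[
 \PP(\Omega^c)\leq\sqrt2\,(m+n+1)\,e^{-1/(32\eps^2)}\leq(c_1\eps^2/2)^2
\]
if $c_2$ is small enough in terms of $c_1$.

On $\Omega$ we have $v\in\frac12K$, hence $u=u_0+v\geq\frac12u_0$ and $|e_i|\leq\frac12\eta_i\leq(A_1u)_i$. The matrix $A=A_0+\diag(e_i/(A_1u)_i)A_1$, with $0/0=0$, then belongs to $[A^l,A^u]$ and satisfies $Au=A_0u+e$. Consequently the worst-case mean square error of $Lu_0+T$ is at least $\E[|T-Lv|^2\mathbf 1_\Omega]$. This quantity does not increase if $T$ is projected onto the ball of radius $\omega/2$. For the projected estimator,
\[
 \E[|T-Lv|^2\mathbf 1_{\Omega^c}]\leq\Big(\tfrac12\omega^2+2(\E|Lv|^4)^{1/2}\Big)\PP(\Omega^c)^{1/2}\leq\tfrac12c_1\eps^2\omega^2,
\]
because $\E|Lv|^4\leq3(2\eps^2\omega^2)^2$. Comparing with~\eqref{eq:bayes} gives $\err^2\geq\frac12c_1\eps^2\omega^2$.
\end{proof}

\begin{remark}[The logarithm is necessary]
Let $K=[-1,1]^{k+1}$ and $Lv=v_0$, and observe $v_j+v_0$ and $v_j-v_0$ for $j=1,\dots,k$ in uniform noise with $\delta_i=1$ and $\sigma_i=\eta_i=0$. Independent centred coordinates with $\E v_0^2=1/(16k)$ and $\E v_j^2=1/16$ satisfy~\eqref{eq:omega}, so $\omega^2\geq1/(16k)$. The differences of paired data form a sample of size $k$ from a triangular density centred at $2v_0$. The centre of such a density can be estimated with mean square error $O(1/(k\log k))$; see~\cite[Chapters I and II]{IH}.
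\end{remark}

\subsection{Necessity of real zeros}
A non-real zero of $\hat p$ produces a signed measure on a half-line whose convolution with $p$ is supported in $[-1,1]$. Such a perturbation leaves no trace outside the error interval, so the sharp edges of $p$ do not help to detect it. A real zero of high order has almost the same effect. We turn this into a lower bound by the method of two fuzzy hypotheses~\cite{Tsybakov}, with product priors as in~\cite{PolWu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We use Example~\ref{ex:ball} with $R=C_1n^{2/5}$ and show that $\err^2\geq cn$. By~\eqref{eq:ball} we have $\omega^2\leq C_1n^{9/10}$, so this suffices.

The function $M(\lambda)=\E e^{\lambda\xi_1}$ has a zero $\lambda_0\neq0$ that either lies off the imaginary axis or has multiplicity at least three. Reflecting $p$ does not change $\err$, so we may assume $\re\lambda_0\geq0$. Fix a smooth function $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $h$ define
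\[
 \varphi(x):=\re\big(\varsigma e^{-\lambda_0x}\big)\,\chi(x/h)\,\mathbf 1_{x>0},\qquad \varsigma:=\lambda_0^2/|\lambda_0|^2 .
\]
Then $|\varphi|\leq\mathbf 1_{[0,2h]}$. Integrating by parts once and three times, respectively, gives
\[
 \int\varphi\dd x=O(1),\qquad \int x\varphi\dd x=|\lambda_0|^{-2}+O(1/h).
\]
The function $\varphi*p$ is bounded by $1$ and supported in $[-1,2h+1]$. For $y>1$,
\begin{equation}\label{eq:leak}
 (\varphi*p)(y)=\re\Big(\varsigma e^{-\lambda_0y}\,\E\Big[e^{\lambda_0\xi_1}\chi\Big(\frac{y-\xi_1}h\Big)\Big]\Big)=O(h^{-3}).
\end{equation}
Indeed, for $y<h-1$ the expectation equals $M(\lambda_0)=0$. For $y\geq h-1$ and $\re\lambda_0>0$ the exponential factor gives the bound. For a zero of multiplicity at least three it follows from Taylor's formula for $\chi$, since $\E[\xi_1^je^{\lambda_0\xi_1}]=0$ for $j=0,1,2$.

Let $\eps=c_3n^{-1/2}$ and $h=\eps^{-1/5}$. For $j=0,1$, let $\pi_j$ be the probability measure with density $\eps(1+j\varphi)$ on $(0,2h+2]$ and with the remaining mass at $0$. For large $n$ this mass is at least $\frac12$. The density $\pi_0*p$ is at least $\frac12\min_{[-1,1]}p$ on $[-1,1]$ and equals $\eps$ on $(1,2h+1]$. Since $(\pi_1-\pi_0)*p=\eps(\varphi*p-p\int\varphi)$, estimate~\eqref{eq:leak} bounds the $\chi^2$-divergence by
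\[
 \int\frac{(\pi_1*p-\pi_0*p)^2}{\pi_0*p}\dd y\leq C(\eps^2+\eps h^{-5})=\frac{2Cc_3^2}{n}.
\]
Let $\PP_j$ be the law of $(v,y)$ when the $v_i$ are drawn independently from $\pi_j$. The $\chi^2$-divergence between the two laws of $y$ is at most $e^{2Cc_3^2}-1$. We fix $c_3$ so that their total variation distance is at most $\frac12$.

Let $\mu_j$ be the mean of $Lv$ under $\PP_j$. Then $\Delta:=\mu_1-\mu_0=n\eps\int x\varphi\geq c\sqrt n$. Under both laws, $\Var Lv\leq\E|v|^2\leq Cn\eps h^3\leq Cn^{4/5}$. So for large $C_1$ and $n$, the event $\{v\in K,\ |Lv-\mu_j|\leq\Delta/4\}$ has $\PP_j$-probability at least $\frac9{10}$. For any estimator $T$, the bound on the total variation distance gives $\PP_j(|T-\mu_j|\geq\Delta/2)\geq\frac14$ for some $j$. With $\PP_j$-probability at least $\frac3{20}$ we then have $v\in K$ and $|T-Lv|\geq\Delta/4$. Hence $\err^2\geq\frac3{320}\Delta^2\geq cn$.
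\end{proof}

In this example the linear method $\sum_i(f_i-\E\xi_1)$ has mean square error at most $n$. Thus, when Assumption~\ref{ass:zeros} fails, the boundedness of the noise improves the error here by no more than a constant factor.

\section{Convergence Rates}\label{sec:rates}
By Theorem~\ref{thm:main}, finding a rate amounts to estimating the value of~\eqref{eq:omega}. We do this for mildly ill-posed problems. Let $v_j$ denote the coefficients of $v$ in some basis of $\R^d$, let $d\leq n$, $s>0$ and $t\geq0$, and suppose that
\begin{equation}\label{eq:mild}
 K=\Big\{\sum_jj^{2s}v_j^2\leq1\Big\},\qquad |Lv|^2=\sum_jv_j^2,\qquad A_0v=\sum_jj^{-t}v_j\varphi_j .
\end{equation}

\begin{assumption}[Evenly spread singular vectors]\label{ass:spread}
The vectors $n^{-1/2}\varphi_j\in\R^n$ are orthonormal, and there is $c_0>0$ such that $c_0k\leq\sum_{j\leq k}\varphi_j(i)^2\leq k/c_0$ for all $i\leq n$ and $k\leq d$.
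\end{assumption}

The trigonometric basis on a uniform grid has this property, so periodic deconvolution is an example. In this section the constants in $\lesssim$ and $\asymp$ may depend on $s$, $t$, $c_0$ and $p$.

\begin{theorem}\label{thm:rates}
Let~\eqref{eq:mild} and Assumptions~\ref{ass:problem}--\ref{ass:spread} hold, with $\eta_i=\eta$, $\sigma_i=\sigma$ and $\delta_i=\delta$ for all $i$. Put
\[
 r:=\eta^{\frac s{s+t}}+\Big(\frac\delta n\Big)^{\frac s{s+t+1}}+\Big(\frac{\sigma^2+\sigma\delta}n\Big)^{\frac s{2s+2t+1}}
\]
and suppose that $d^{-s}\leq r\leq1$. Then $\omega\asymp r$, and hence $r/\sqrt{\log(n+1)}\lesssim\err\lesssim r$.
\end{theorem}
\begin{proof}
Let $k=\lfloor r^{-1/s}\rfloor\in\{1,\dots,d\}$ and $\rho=k^{-s-t}$. Each term of $r$ is $\lesssim k^{-s}$ and one of them is $\gtrsim k^{-s}$. Rearranging these relations gives
\begin{equation}\label{eq:balance}
 \rho\asymp\eta+\frac{k\delta}n+\Big(\frac{k\sigma^2}n\Big)^{1/2}+\Big(\frac{k\sigma\delta}n\Big)^{1/2}.
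\end{equation}
Let $P$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_k$. Its diagonal entries are $\asymp k/n$.

For the upper bound, take a triple that satisfies~\eqref{eq:omega} and write $\|x\|^2=\E|x|^2/n$. Then
\[
 \|(I-P)A_0v\|\leq\rho,\qquad\|e\|\leq\eta,\qquad\|P\zeta\|^2\leq\frac{k\sigma^2}n,\qquad\|Pw\|^2\lesssim\frac{k\delta}n\|w\| ,
\]
and $\|w\|\leq\|A_0v\|+\eta+\sigma$. Since $A_0v=w-e-\zeta$, it follows from~\eqref{eq:balance} that $\|A_0v\|\lesssim\rho+(\rho\|A_0v\|)^{1/2}$, so $\|A_0v\|\lesssim\rho$. Therefore $\E|Lv|^2\leq k^{2t}\|A_0v\|^2+k^{-2s}\lesssim r^2$.

For the lower bound, let $v_j=\eps\rho k^{-1/2}j^tX_j$ for $j\leq k$ and $v_j=0$ otherwise, with independent standard Gaussian $X_j$ and a small constant $\eps$. Then $\E\sum_jj^{2s}v_j^2\leq1$ and $\E|Lv|^2\asymp\eps^2r^2$. The vector $A_0v$ has covariance $\eps^2\rho^2(n/k)P$, with diagonal entries $\asymp\eps^2\rho^2$. We complete the triple according to the largest term in~\eqref{eq:balance}.
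\begin{itemize}
\item If $\rho\asymp\eta$, take $e=-A_0v$ and $\zeta=0$.
\item If $\rho\asymp k\delta/n$, take $e=\zeta=0$. Then~\eqref{eq:omega_b} holds because $\eps^2\rho^2n/k\asymp\eps^2\delta\rho$, whereas $\delta(\E w_i^2)^{1/2}\asymp\eps\delta\rho$.
\item If $\rho^2\asymp k\sigma^2/n$, take $e=0$ and $\zeta=-A_0v$.
\item If $\rho^2\asymp k\sigma\delta/n$ and $\sigma\leq\delta$, take $e=0$ and $\zeta\sim N(0,\sigma^2I/4)$ independent of $v$. Then $\E ww^\top\preceq\frac12\sigma\delta I$ and $(\E w_i^2)^{1/2}\geq\sigma/2$.
\end{itemize}
In each case~\eqref{eq:omega} holds for small $\eps$, so $\omega\gtrsim r$.
\end{proof}

\begin{remark}[Comparison with linear methods]
The mean square error of a linear method, such as quadratic Tikhonov regularisation with an a priori parameter, depends only on the first two moments of the noise. It is therefore at least the minimax error under Gaussian noise of the same variance. For $d=n$, fixed $\delta$ and $\eta=\sigma=0$, this limits linear methods to the error $n^{-s/(2s+2t+1)}$~\cite{Pinsker,Cavalier}, while Theorem~\ref{thm:rates} gives $n^{-s/(s+t+1)}$.
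\end{remark}

\begin{remark}[Mixed noise]
For deterministic errors, the rate for an infimal convolution of two fidelities is bounded by the sum of the individual rates~\cite{BBKS}. Random errors interact. The term containing $\sigma\delta$ dominates both pure noise terms when $(\delta/n)^{(s+t)/(s+t+1)}\ll\sigma\ll\delta$. For a scalar location parameter this effect was observed in~\cite{CV}.
\end{remark}

Table~\ref{tab:rates} lists the contribution of each source of error.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l||l|l}
Source of error & Constraint in the modulus & Contribution to $\omega$\\ \hline\hline
Operator interval & $\E e_i^2\leq\eta^2$ & $\eta^{s/(s+t)}$\\ \hline
Noise of variance $\sigma^2$ & $\E\zeta\zeta^\top\preceq\sigma^2I$ & $(\sigma^2/n)^{s/(2s+2t+1)}$\\ \hline
Bounded random noise & $\E ww^\top\preceq\delta\diag\big((\E w_i^2)^{1/2}\big)$ & $(\delta/n)^{s/(s+t+1)}$\\ \hline
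Interaction of the two noises & the last two constraints together & $(\sigma\delta/n)^{s/(2s+2t+1)}$
\end{tabular}
\caption{Rates in the setting of Theorem~\ref{thm:rates}. Up to constants, their sum is an upper bound for the minimax error and is sharp within a factor $\sqrt{\log(n+1)}$.}
\label{tab:rates}
\end{table}

\section{Conclusions}
For operators known up to an order interval, unknowns in an intersection of concentric ellipsoids, and data with a uniform error component, one semidefinite program describes the best possible mean square error up to a logarithm. This quantifies the value of interval information: when the errors are random within their intervals, it can improve on all linear methods by a power of the number of data. Among positive $C^2$ densities on the error interval, the same description is valid for all problems exactly when the characteristic function has only real zeros of multiplicity at most two.

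Several questions remain open. We have no formula for the minimax error when this condition fails. Constraints of total variation or sparsity type are not covered, as they need too many ellipsoids. We also do not know whether a convex variational method can match the rounding method for every operator and every loss.

\begin{thebibliography}{99}\small
\bibitem{KY13} Y.~Korolev and A.~Yagola. Making use of a partial order in solving inverse problems. \emph{Inverse Problems} 29 (2013), 095012.
\bibitem{KL18} Y.~Korolev and J.~Lellmann. Image reconstruction with imperfect forward models and applications in deblurring. \emph{SIAM J. Imaging Sci.} 11 (2018).
\bibitem{BKR19} M.~Burger, Y.~Korolev and J.~Rasch. Convergence rates and structure of solutions of inverse problems with imperfect forward models. \emph{Inverse Problems} 35 (2019), 024006.
\bibitem{BBKS} L.~Bungert, M.~Burger, Y.~Korolev and C.-B.~Sch\"onlieb. Variational regularisation for inverse problems with imperfect forward operators and general noise models. \emph{Inverse Problems} 36 (2020), 125014. arXiv:2005.14131.
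\bibitem{Pinsker} M.~S.~Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16 (1980).
\bibitem{Donoho} D.~L.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994).
\bibitem{JN1} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46 (2018). arXiv:1602.01355.
\bibitem{JN2} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1 (2018).
\bibitem{FP} S.~Foucart and G.~Paouris. Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228 (2023).
\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{RG} S.~Rangan and V.~K.~Goyal. Recursive consistent estimation with bounded noise. \emph{IEEE Trans. Inform. Theory} 47 (2001).
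\bibitem{PW} A.~M.~Powell and J.~T.~Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. \emph{Found. Comput. Math.} 16 (2016).
\bibitem{YN} Y.~Yi and M.~Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli} 30 (2024). arXiv:2108.07630.
\bibitem{JMR} M.~Jirak, A.~Meister and M.~Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42 (2014).
\bibitem{RS} M.~Rei\ss\ and L.~Selk. Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23 (2017).
\bibitem{CV} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025).
\bibitem{Newman} C.~M.~Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41 (1975).
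\bibitem{GS} R.~M.~Gray and T.~G.~Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem{Polya} G.~P\'olya. \"Uber die Nullstellen gewisser ganzer Funktionen. \emph{Math. Z.} 2 (1918).
\bibitem{AT} M.~Akahira and K.~Takeuchi. \emph{Non-Regular Statistical Estimation}. Lecture Notes in Statistics 107, Springer, 1995.
\bibitem{Lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63 (1978).
\bibitem{CP} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{Proc. STOC} (2015).
\bibitem{BBEY} D.~Bean, P.~J.~Bickel, N.~El~Karoui and B.~Yu. Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci. USA} 110 (2013).
\bibitem{WW} E.~Weinstein and A.~J.~Weiss. A general class of lower bounds in parameter estimation. \emph{IEEE Trans. Inform. Theory} 34 (1988).
\bibitem{LLV} A.~Laddha, Y.~T.~Lee and S.~Vempala. Strong self-concordance and sampling. \emph{Proc. STOC} (2020).
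\bibitem{Tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{PolWu} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019).
\bibitem{Cavalier} L.~Cavalier. Nonparametric statistical inverse problems. \emph{Inverse Problems} 24 (2008), 034004.
\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182 (2015).
\end{thebibliography}

\appendix
\section{Zeros of entire functions and partitions of vectors}

The first result is standard. We include the short proof.

\begin{lemma}\label{lem:zeros}
Let Assumption~\ref{ass:p} hold. Put $N(\lambda)=\lambda\,\E e^{\lambda\xi_1}$, $a=\sqrt{p(1)p(-1)}$ and $\lambda_*=\frac12\log(p(-1)/p(1))$.
\begin{enumerate}
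\item[(a)] Apart from finitely many, the zeros of $N$ are simple and can be listed as $\lambda_k=\lambda_*+\ii\pi k+O(1/|k|)$, where $k\in\mathbb Z$ and $|k|$ is large. They satisfy $N'(\lambda_k)=2a(-1)^k+O(1/|k|)$.
\item[(b)] If $\lambda_*=0$ and $j$ is a large integer, then $|N(\lambda)|\geq ce^{|\re\lambda|}$ on the circle $|\lambda|=\pi(j+\frac12)$, and $N$ has exactly $2j+1$ zeros inside it, counted with multiplicity.
\end{enumerate}
\end{lemma}
\begin{proof}
Two integrations by parts give
\[
 N(\lambda)=p(1)e^\lambda-p(-1)e^{-\lambda}+O\big(e^{|\re\lambda|}/|\lambda|\big)=2a\sinh(\lambda-\lambda_*)+O\big(e^{|\re\lambda|}/|\lambda|\big).
\]
Moreover $|\sinh\lambda|\geq c\min(1,\operatorname{dist}(\lambda,\ii\pi\mathbb Z))\,e^{|\re\lambda|}$. Hence every zero of large modulus lies within $O(1/|k|)$ of some point $\lambda_*+\ii\pi k$, and the lower bound in (b) holds. Rouch\'e's theorem gives the number of zeros in (a) and (b). The formula for $N'(\lambda_k)$ follows from Cauchy's estimate applied to the remainder.
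\end{proof}

The second result is~\cite[Corollary 1.5]{MSS} for a partition into two parts.

\begin{theorem}[\cite{MSS}]\label{thm:mss}
Let $x_i$ be finitely many vectors with $\sum_ix_ix_i^\top\preceq I$ and $|x_i|^2\leq\eps$. Then the indices can be split into two sets $J$ and $J'$ such that both $\sum_{i\in J}x_ix_i^\top$ and $\sum_{i\in J'}x_ix_i^\top$ have norm at most $(1/\sqrt2+\sqrt\eps)^2$.
\end{theorem}

In~\cite{MSS} the sum is assumed to equal $I$. The version above follows by adding short vectors along the eigenvectors of $I-\sum_ix_ix_i^\top$ and removing them afterwards. For $\eps=\frac1{50}$ the bound equals $0.72<\frac34$, which is what is used in~\eqref{eq:split}.

\end{document}
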